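# A Memory Continuum by Noisy Superposition Requires Heteroassociation with a Fixed Scaffold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Memory Scaffold with Heteroassociation (MESH) of Sharma, Chandra and Fiete softens the memory cliff by binding each pattern linearly to one of a fixed set of internal states. We show that this factorization is forced in a broad class of memories. In this class, $M$ independent uniform $N$-bit patterns each add a bounded trace to $S$ synapses. The trace comes from an arbitrary load-independent rule, and every update carries Gaussian noise of fixed relative size $\sigma>0$. Recall may be any computation that reliably sends the noisy cues of a pattern to one attractor.

For every such rule, and all loads $M\le S$ outside a bounded number of octaves, we find a low-entropy label that is fixed before learning. Up to a prescribed error, recall draws only on the part of the trace that is linear in the pattern given this label. The number of exceptional octaves depends on the error and the noise levels, but not on the rule or the network size.

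At the remaining loads, no rule recalls more than $1/(\pi\ln 2\,(1+\sigma^2))+\varepsilon$ bits per synapse. Hebbian MESH with ideal scaffold clean-up attains this constant when $S/N\ll M\ll S/\log S$ and $N\gg\log^2 S$. Exceptional octaves are unavoidable, since a rule tuned to one load can do better there.

## 1. Introduction

A content-addressable memory (CAM) returns a stored item when shown a corrupted copy of it. Classical CAMs do this well up to a critical number of items and then lose all of them. Sharma, Chandra and Fiete (2022) asked for a *CAM continuum* instead: one network whose recalled information per synapse stays bounded away from zero as the load grows, with each item recalled in less detail.

Their solution, MESH, has two parts. A *scaffold* supplies internal states that exist before any learning. *Heteroassociation* writes each pattern into the synapses by a linear map selected by one of these states. The same division underlies their later model of the hippocampus (Chandra et al., 2025).

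This shows that a scaffold suffices. To infer a scaffold from graceful forgetting, one needs the converse. Higher-order synapses, a deep encoder or a better recall algorithm might produce a continuum in an unrelated way, perhaps with far more information per synapse.

In this paper we prove the converse for memories that add up bounded traces in noisy synapses and store random binary patterns. The rule producing the traces is unrestricted, except that it is the same at every load. Recall is unrestricted, except that its output must be stable under cue noise. We show that, outside boundedly many octaves of load, such a memory does no better than a scaffold with linear heteroassociation that can be extracted from its own learning rule. This also determines the best information per synapse that the class can sustain across loads.

Section 2 reviews earlier work. Section 3 defines the model and gives the optimal constant. Section 4 states the structure theorem behind it, and Section 5 applies that theorem to Hopfield-type rules. All proofs are in the Appendix.

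## 2. Existing Results Leave the Need for a Scaffold Open

The closest work is Sharma et al. (2022). Their evidence for necessity consists of simulations of other networks and ablations of their own. They also compute the bit error rate of Hebbian heteroassociation given perfectly recovered hidden states. At $\sigma=0$, our constant is the high-load limit of their formula. Our contribution is the matching bound for every rule in the class, together with the structure theorem.

Classical work on information per synapse treats local rules with prescribed retrieval (Nadal and Toulouse, 1990; Palm, 1992). Recent work gives sharp capacity thresholds for linear associative memories (Barnfield et al., 2026; Giorlandino et al., 2026) and studies them above capacity (Lee et al., 2026). These analyses start from a given architecture.

In communication theory, Ziv (1970) showed that a modulation fixed across noise levels is more limited than one tuned to each level. Akyol et al. (2013) study when optimal encoders and decoders at a given noise level are linear. Our theorem shares Ziv's theme, but it describes the structure of an arbitrary encoder, uniformly in the dimension. Our stability requirement is a form of the common reconstruction constraint of Steinberg (2009).

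The proof borrows several ideas:

- A weak Gaussian observation makes a posterior covariance small (Eldan, 2020; El Alaoui and Montanari, 2022).
- A bounded monotone energy is nearly constant at most scales, as in regularity lemmas (Tao, 2006).
- Hypercontractivity limits agreement under noise (Bogdanov and Mossel, 2011).
- A sequential coupling removes the effect of low-entropy conditioning (Marton, 1996).

## 3. MESH Is Optimal Outside Boundedly Many Octaves of Load

Fix a cue noise $p\in(0,1/2)$ and a synaptic noise $\sigma>0$.

**Storage.** A *superposition rule* is a joint law of $\omega=(x,\psi)$, where the pattern $x$ is uniform on $\{\pm1\}^N$ and the trace $\psi\in\mathbb R^S$ satisfies $|\psi|\le1$. The trace may be any deterministic or random function of the pattern.

Let $\omega^1,\dots,\omega^M$ be independent samples. Storing pattern $\mu$ adds $\sqrt S\,\psi^\mu$ to the synapses, along with an independent $\mathcal N(0,\sigma^2)$ error in each synapse. After division by $\sigma\sqrt M$, the weights are

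$$W=\sqrt\gamma\sum_{\mu=1}^M\psi^\mu+g,\qquad g\sim\mathcal N(0,I_S),\qquad \gamma=\frac{S}{\sigma^2M}.$$

Thus $\gamma$ is proportional to the number of synapses per pattern. We write $\alpha=MN/S$ for the number of presented bits per synapse. An *octave* is a set of loads $2^j\le M<2^{j+1}$.

**Recall.** A *recall map* is any measurable $\Phi:\{\pm1\}^N\times\mathbb R^S\to\{\pm1\}^N$. It may depend on the rule and on $M$. The cue $c^\mu$ is obtained by flipping each bit of $x^\mu$ independently with probability $p$.

The *attractor* $z^\mu$ is the vector that $\Phi(c^\mu,W)$ equals with probability greater than $1/2$, given $x^\mu$ and $W$. If there is no such vector, put $z^\mu=0$. Recall is *$\delta$-reliable* if
$$\Pr[\Phi(c^\mu,W)\ne z^\mu]\le\delta .$$
Some condition of this kind is needed, because otherwise a network could score well by returning its cue.

**Performance.** Let $m=\mathbb E\langle z^\mu,x^\mu\rangle/N$ be the mean overlap. We convert it into bits per synapse by the formula of Sharma et al., in which $H_2$ is the binary entropy in bits:

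$$\mathcal I=\alpha\Big[1-H_2\Big(\frac{1-m}2\Big)\Big].$$

The benchmark value is

$$\mathcal I^*=\frac1{\pi\ln2\,(1+\sigma^2)}\approx\frac{0.459}{1+\sigma^2}.$$

**Theorem 3.1.** *For each $\varepsilon\in(0,1)$ there are $K$ and $\delta>0$, depending only on $\varepsilon,p,\sigma$, with the following property. For all $N,S$ and every superposition rule, there is a set of at most $K$ octaves such that, at every load $M\le S$ outside this set, every $\delta$-reliable recall map has $\mathcal I\le\mathcal I^*+\varepsilon$.*

MESH meets this bound. Take a scaffold $\mathcal H\subset\{\pm1\}^{N_H}$ such that $\langle h,h'\rangle\le N_H/2$ for distinct states and $\mathbb E\,hh^T=I$ for a uniform state $h$. Hadamard matrices and duals of BCH codes give examples.

*Hebbian MESH with ideal clean-up* has $S=NN_H$ and $\psi=xh^T/\sqrt S$, with $h$ drawn uniformly and independently of $x$. Recall selects the state $\hat h\in\mathcal H$ that maximizes $c^TWh$ and returns $\operatorname{sgn}(W\hat h)$. One matrix serves both directions and is counted once. If $|\mathcal H|\gg M^2$, the patterns receive distinct states with high probability.

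**Theorem 3.2.** *Suppose $S\to\infty$, $|\mathcal H|\le S^{O(1)}$ and $N\gg\log^2S$. Along any sequence of loads with $N_H\ll M\ll S/\log S$, Hebbian MESH with ideal clean-up is $o(1)$-reliable and has $\mathcal I\to\mathcal I^*$.*

Theorem 3.1 cannot follow from a capacity bound applied one load at a time, because the corresponding bound at a single load is false.

**Proposition 3.3.** *Fix $0<\alpha_0<\pi\mathcal I^*/(2H_2(p))$, and let $S=N^2$ and $M=\lfloor\alpha_0N\rfloor$. As $N\to\infty$, there are superposition rules with $o(1)$-reliable recall and $\mathcal I\to\alpha_0$.*

The possible gain over $\mathcal I^*$ exceeds $\pi/2$ and is unbounded as $p\to0$. By Theorem 3.1, a fixed gain can last for only boundedly many octaves, however large the network.

## 4. A Continuum Requires a Scaffold and Heteroassociation

A *label* is a discrete function $\ell=\ell(\omega)$. Its values play the role of scaffold states. A *heteroassociation* is a family of $S\times N$ matrices $A_\ell$, which writes the pattern $x$ as $A_\ell x$. In MESH, $\ell=h$ and $A_hx=xh^T/\sqrt S$.

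Stack the patterns and attractors into vectors $\mathbf x,\mathbf z\in\mathbb R^{MN}$, and define

$$\mathbf A=\sqrt\gamma\,[A_{\ell^1}\ \cdots\ A_{\ell^M}],\qquad \hat{\mathbf x}=(I+\mathbf A^T\mathbf A)^{-1}\mathbf A^T(\mathbf A\mathbf x+g).$$

The vector $\mathbf A\mathbf x+g$ is what the weights would be if each trace were replaced by $A_\ell x$. The vector $\hat{\mathbf x}$ is the regularized pseudoinverse readout of those weights. The *effective rank* is

$$d=\mathbb E\operatorname{Tr}P\le S,\qquad P=\mathbf A^T\mathbf A(I+\mathbf A^T\mathbf A)^{-1}.$$

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The entropy $H$ is in nats.

**Theorem 4.1 (Structure theorem).** *For each $\varepsilon\in(0,1)$ there are $K$ and $\delta>0$, depending only on $\varepsilon,p,\sigma$, with the following property. For all $N,S$ and every superposition rule, at most $K$ intervals cover the loads $1\le M\le S$, apart from at most $K$ octaves. Each interval has one label $\ell$ and one heteroassociation $A_\ell$, chosen from the rule alone, such that the following hold at every load in the interval.*

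*(i) The label is small and the heteroassociation is spread out:*
$$H(\ell)\le\varepsilon\gamma,\qquad\|A_\ell\|_{\rm op}^2\le\varepsilon/\gamma,\qquad\mathbb E\|A_\ell\|^2\le1+\varepsilon .$$

*(ii) $A_\ell x$ is the linear part of the trace given the label. That is, for every family $A'_\ell$ with $\mathbb E\|A'_\ell\|^2\le1$ and $\|A'_\ell\|_{\rm op}^2\le1/\gamma$,*
$$\big|\mathbb E\langle\psi,A'_\ell x\rangle-\mathbb E\langle A_\ell,A'_\ell\rangle\big|\le\varepsilon .$$

*(iii) This part accounts for the overlap. For every $\delta$-reliable recall map,*
$$\Big|m-\frac{\mathbb E\langle\mathbf z,\hat{\mathbf x}\rangle}{MN}\Big|\le\frac{\varepsilon}{\sqrt\alpha}.$$

*(iv) Every $\delta$-reliable recall map has $\alpha m^2\le\dfrac2\pi\,\dfrac dS+\varepsilon$.*

A continuum has $m$ of order $\alpha^{-1/2}$, so the error in (iii) is a small fraction of the overlap. The attractors there are those of the original memory, computed from the full weights. Even so, the remainder of the trace adds almost nothing to their overlap.

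The next result shows that the extracted scaffold is nontrivial whenever the memory is efficient. Let $\Gamma=\mathbb E\|A_\ell-\mathbb EA_\ell\|^2$ be the power in the label-dependent part of the heteroassociation. Let $J$ be the expected number of distinct labels among the stored patterns.

**Corollary 4.2.** *In Theorem 4.1 one may also require that, at every load in the intervals, every $\delta$-reliable recall map satisfies*
$$\mathcal I\le\frac1{\pi\ln2}\min\Big\{\frac1{1+\sigma^2},\ \ \frac{\Gamma}{\sigma^2+\Gamma}+\frac NS,\ \ \frac{JN}S\Big\}+\varepsilon .$$

The first entry gives Theorem 3.1. Now suppose that $S\gg N$ and that a rule keeps $\mathcal I\ge2\varepsilon$ over more than $K$ octaves. By the second entry, a constant amount of trace power goes to label-dependent linear heteroassociation. By the third, the scaffold has at least a constant times $S/N$ states. Part (iv) further forces an effective rank of order $S$, which is a counterpart of the full-rank condition imposed by Sharma et al.

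The proof rests on a comparison across loads. Consider the error in estimating one trace from its cue and the synapses. This error is bounded and monotone in $\gamma$, so it changes appreciably in only boundedly many octaves. Where it is flat, we show that the posterior mean of the pattern responds linearly to the synapses.

The response matrix still depends on the cue. An attractor is stable under cue noise, so it sees only an average of this matrix. It also carries little information about the pattern, so a second monotonicity argument lets us replace that average by a function of a small label. This function is $A_\ell$.

## 5. Rules Without Pattern Separation Lack a Continuum

Call a deterministic rule *$\Lambda$-smooth* if similar patterns leave similar traces:
$$|\psi(x)-\psi(x')|^2\le\Lambda\,d_{\rm Ham}(x,x')/N .$$
The Hebbian rule of Hopfield (1982) is $8$-smooth. Hebbian rules of order $r$ (Krotov and Hopfield, 2016) are $4r$-smooth on any wiring in which all neurons have the same degree.

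**Corollary 5.1.** *For each $\varepsilon\in(0,1)$ and $\Lambda$ there are $K$ and $\delta>0$, depending only on $\varepsilon,\Lambda,p,\sigma$, with the following property. For every $\Lambda$-smooth rule, at all loads $M\le S$ outside at most $K$ octaves, every $\delta$-reliable recall map has $\mathcal I\le N/S+\varepsilon$.*

So when $S\gg N$ and the synapses are noisy, no change of recall dynamics gives these networks a continuum. This includes dynamics with hidden neurons or unlimited running time.

## 6. Discussion

Among noisy superposition memories of random patterns, efficient recall over many octaves implies a factorization of the kind proposed by Sharma et al. There is a low-entropy label whose repertoire precedes the data, and content is stored linearly given that label. Corollary 5.1 adds that the rule must sharply separate some similar inputs. Treves and Rolls (1992) argued on other grounds for an input system that imposes new activity patterns on the hippocampus during learning.

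The results have limits.

- They do not show that $A_\ell$ is an outer product, or that recurrent dynamics stabilize the label.
- They cover any weights computed from the $S$ noisy sums, including clipped weights. They do not cover updates that depend on the current weights or on time, such as palimpsests, gradient training or exact pseudoinverse learning.
- Some limit on precision is essential, since one noiseless real sum can encode all the patterns. We treat only Gaussian noise.
- The proof gives $K=O(\varepsilon^{-19})$ in Theorem 4.1, so the conclusions concern large networks.

# Appendix

Appendix A collects tools. Appendix B extracts the scaffold by studying one stored pattern. Appendix C returns to $M$ patterns and proves all the upper bounds. Appendix D analyzes the two constructions of Section 3.

Throughout, $C$ denotes a constant depending only on $p$ and $\sigma$, which may change from line to line. Information is measured in nats.

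## A. Tools

### A.1. Gaussian Observations

Let $X$ be a bounded or Gaussian random vector, let $X'$ be square integrable, and let $F$ be any side information. Put $X_t=tX+B_t$, where $B$ is a Brownian motion independent of $(X,X',F)$. The value $X_t$ is a sufficient statistic for the path up to time $t$.

We use two identities, both understood in integrated form:

$$\frac{d}{dt}I(X;X_t\mid F)=\tfrac12\mathbb E\operatorname{Tr}\operatorname{Cov}(X\mid F,X_t),\tag{1}$$

$$\frac d{dt}\mathbb E\operatorname{Tr}\operatorname{Cov}(X'\mid F,X_t)=-\mathbb E\|\operatorname{Cov}(X',X\mid F,X_t)\|^2.\tag{2}$$

The first is due to Guo et al. (2005). The second is the Itô isometry applied to the filtering equation of Fujisaki et al. (1972).

If $B$ is independent of $(X,F,U)$, subtracting (1) for $(F,U)$ from (1) for $F$ gives

$$\tfrac12\int_a^b\mathbb E\big|\mathbb E[X|F,U,X_t]-\mathbb E[X|F,X_t]\big|^2dt=I(U;X_b|F)-I(U;X_a|F)\le I(U;X|F,X_a).\tag{3}$$

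**Lemma A.1.** *Let $\xi\sim\mathcal N(0,I_N)$ and $y_t=t\xi+B_t$, with $B$ independent of $(\xi,U)$. Put*
$$q_t=\tfrac1{1+t},\quad Q_t=\operatorname{Cov}(\xi|U,y_t),\quad v(t)=\mathbb E\big|\mathbb E[\xi|U,y_t]-q_ty_t\big|^2,\quad I_t=I(U;\xi|y_t).$$
*Then*
$$(1+t)v(t)\le2I_t,\qquad\int_0^t\mathbb E\|Q_u-q_uI\|^2du\le2(1+t)I_t,\qquad I(U;y_t)\le tI_t .$$

*Proof.* We have $v=Nq_t-\mathbb E\operatorname{Tr}Q_t$. By (2), $v'=\mathbb E\|Q_t\|^2-Nq_t^2$. Expanding the square gives
$$\big((1+t)^2v\big)'=(1+t)^2\,\mathbb E\|Q_t-q_tI\|^2\ge0 .$$
This monotonicity and (3) give $(1+t)v(t)\le\int_t^\infty v\le2I_t$. Integrating the displayed identity then gives the second claim. Finally,
$$I(U;y_t)=\tfrac12\int_0^tv\le\tfrac12t(1+t)v(t)\le tI_t.\qquad\square$$

### A.2. Making the Pattern Independent of Its Label

The following is a form of Marton's coupling.

**Lemma A.2.** *For any label $\ell$, one can generate from $(x,\ell)$ and fresh randomness a uniform $\tilde x\in\{\pm1\}^N$, independent of $\ell$, such that*
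$$\mathbb E\big|x-\mathbb E[\tilde x|\omega]\big|^2\le4H(\ell),\qquad\mathbb E\,d_{\rm Ham}(x,\tilde x)\le\sqrt{NH(\ell)} .$$

*Proof.* Let $\tau_i=\mathbb E[x_i|\ell,x_1,\dots,x_{i-1}]$. Flip $x_i$ with probability $\pi_i$, where $\pi_i=|\tau_i|/(1+|\tau_i|)$ if $x_i\tau_i>0$ and $\pi_i=0$ otherwise. The resulting bit $\tilde x_i$ is unbiased given $\ell$ and all earlier bits of $x$ and $\tilde x$.

By Pinsker's inequality and the chain rule,
$$\sum_i\mathbb E\pi_i^2\le\tfrac12\sum_i\mathbb E\tau_i^2\le I(x;\ell)\le H(\ell).$$
The two quantities in the lemma equal $4\sum_i\mathbb E\pi_i^2$ and $\sum_i\mathbb E\pi_i$. The first bound is immediate, and the second follows by Cauchy–Schwarz. $\square$

### A.3. Other Quoted Results

**Functional representation** (Li and El Gamal, 2018). Let $\omega$ and $U$ take values in Polish spaces, with $I(\omega;U)=i<\infty$. They can be realized together with a variable $R$, independent of $\omega$, such that $U$ is a function of $(\omega,R)$ and $H(U|R)\le C(i+1)$.

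**Hypercontractivity** (see O'Donnell, 2014). Let $T_\rho$ average a function on the uniform cube over independent bit flips of probability $(1-\rho)/2$. Then $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$.

**Mean central limit theorem** (see Goldstein, 2010). For independent centered $X_j$ with total variance $v>0$,
$$\mathbb E\Big|\sum_jX_j\Big|\le\sqrt{2v/\pi}+\frac Cv\sum_j\mathbb E|X_j|^3 .$$

## B. Theoretical Results on the Extracted Scaffold

In this appendix one pattern is stored, and the weights are $Y=\sqrt\gamma\,\psi+g$. Let $\theta>0$ be sufficiently small in terms of $p$ and $\sigma$. Put $t_0=\cot^2(\pi p)$ and $t_1=t_0+1$.

We use auxiliary random variables: $N$ half-normal magnitudes, Brownian motions $B$ and $B'$, and a time $t$ uniform on $[t_0,t_1]$. They are independent of each other and of all variables of the memory, including the variable $U$ below.

Let $\xi_i$ be $x_i$ times the $i$th magnitude. Then $\xi$ is standard Gaussian and $\mathbb E[\xi|\omega]=\kappa x$, where $\kappa=\sqrt{2/\pi}$. Define
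$$y_u=u\xi+B_u,\qquad V_s=s\psi+B'_s .$$
Each bit of $\operatorname{sgn}y_{t_0}$ differs from the corresponding bit of $x$ independently, with probability $\pi^{-1}\arctan(t_0^{-1/2})=p$. We may therefore take the cue to be $\operatorname{sgn}y_{t_0}$.

Given a label $\ell$, call a random variable $U$ *admissible* if it determines $Y$ and $\ell$, and
$$I(U;\omega\mid y_{t_0},Y)\le2\theta\gamma .$$

For such $U$, the bound $I(Y;\omega|y_{t_0})\le\gamma/2$ gives $I(U;\xi|y_{t_0})\le I(U;\omega|y_{t_0})\le\gamma$. By Lemma A.1,

$$I(U;\omega)\le I(U;y_{t_0})+I(U;\omega|y_{t_0})\le(1+t_0)\gamma.\tag{4}$$

**Proposition B.1.** *At most $C\theta^{-9}$ intervals cover the loads $M\le S$, apart from at most $C\theta^{-9}\log(1/\theta)$ octaves. Each interval has a label $\ell$ and matrices $A=A_\ell$ such that, at every load in it,*
$$\gamma\ge\theta^{-9},\qquad H(\ell)\le\theta\gamma,\qquad\|A\|_{\rm op}^2\le C\theta^2/\gamma,\qquad\mathbb E\|A\|^2\le C,$$
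*and every admissible $U$ satisfies*

$$\mathbb E\big|\mathbb E[x|U]-\sqrt\gamma\,A^Tg\big|^2\le C\theta\gamma.\tag{5}$$

The proof occupies the rest of this appendix.

### B.1. Choosing the Loads and the Label

Say that $\gamma$ is *deep* in an interval with endpoints $a\le b\le\infty$ if $\theta^{-9}a\le\gamma\le\theta^9b$.

**First partition.** Let $r(u,s)=\mathbb E\operatorname{Tr}\operatorname{Cov}(\psi|y_u,V_s)$ and $\bar r(s)=\int_{t_0}^{t_1}r(u,s)\,du$. The functions $r(t_0,\cdot)$, $r(t_1,\cdot)$ and $\bar r$ are nonincreasing and take values in $[0,1]$. Partition $[1,\infty)$ into at most $C\theta^{-8}$ intervals on which each of them varies by at most $\theta^8$.

Fix one such interval, with left endpoint $a$, that has a deep point. Integrating (2) over $[2a,4a]$ shows that some $s\in[2a,4a]$ satisfies
$$\mathbb E\|\operatorname{Cov}(\psi|t,y_t,V_s)\|^2\le2\theta^8/s .$$
Fix this $s$. For every deep $\gamma$ we have $s\le\theta^8\gamma$, and $[s,s+\gamma]$ lies in the interval.

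Let $\mathcal G$ be the $\sigma$-field generated by $(t,y_t,V_s)$. Write $q=1/(1+t)$ and
$$\Sigma=\operatorname{Cov}(\psi|\mathcal G),\qquad Q=\operatorname{Cov}(\xi|\mathcal G),\qquad D=\operatorname{Cov}(\psi,\xi|\mathcal G).$$
By (2), $\mathbb E\|D\|^2=r(t_0,s)-r(t_1,s)\le1$. Define the *response matrix*
$$\Theta(\omega)=\kappa^{-1}\mathbb E[(1+t)D\mid\omega].$$
It does not depend on $\gamma$, and $\mathbb E\|\Theta\|^2\le C$.

**Second partition.** For a variable $U$ jointly distributed with $\omega$, put $\mathcal E(U)=\mathbb E\|\mathbb E[\Theta|U]\|^2$. Let
$$e(i)=\sup\{\mathcal E(U):I(U;\omega)\le i\}.$$
This function is nondecreasing and at most $C$. Partition $[1,\infty)$ into at most $C/\theta$ intervals on which it varies by at most $\theta$. Fix one, with left endpoint $a'$, that has a deep point.

Choose $U_0$ with $I(U_0;\omega)\le2a'$ and $\mathcal E(U_0)\ge e(2a')-\theta$. Replacing $U_0$ by $\mathbb E[\Theta|U_0]$, we may assume it is a matrix. By functional representation, each value of $R$ makes $U_0$ a label $\ell_R(\omega)$. Averaged over $R$, these labels have entropy at most $Ca'$ and energy $\mathcal E(U_0,R)\ge\mathcal E(U_0)$.

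The values of $R$ with $H(\ell_R)>Ca'/\theta$ have probability at most $\theta$. They contribute at most $\theta\,\mathbb E\|\Theta\|^2$ to the average energy. Hence there is a label $\ell$ with
$$H(\ell)\le Ca'/\theta,\qquad\mathcal E(\ell)\ge e(2a')-C\theta .$$

**The intervals of loads.** For each such pair of intervals, take the loads whose $\gamma$ is deep in both. Every other load $M\le S$ has $\gamma\in[\sigma^{-2},1)$, or has $\gamma$ within a factor $\theta^{-9}$ of one of $C\theta^{-9}$ endpoints. This gives the counts in the proposition.

From now on $\gamma$ is deep in both intervals. Then $\gamma\ge\theta^{-9}$ and $H(\ell)\le\theta\gamma$. An admissible $U$ determines $\ell$ and satisfies (4), so

$$\mathbb E\big\|\mathbb E[\Theta|U]-\mathbb E[\Theta|\ell]\big\|^2=\mathcal E(U)-\mathcal E(\ell)\le C\theta.\tag{6}$$

### B.2. Large Covariance Directions Carry Little Response

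Let $f=\gamma\Sigma(I+\gamma\Sigma)^{-1}$. Given $\mathcal G$, the best affine estimator of $\psi$ from $Y$ lowers the mean squared error by $\operatorname{Tr}(\Sigma f)$. The conditional mean does at least as well. Observing $(V_s,Y)$ is equivalent to observing $V_{s+\gamma}$, through the sufficient statistic $V_s+\sqrt\gamma\,Y$. Therefore

$$\mathbb E\operatorname{Tr}(\Sigma f)\le\bar r(s)-\bar r(s+\gamma)\le\theta^8.\tag{7}$$

Apply Lemma A.1 with $V_s$ in place of $U$, using $I(V_s;\xi|y_u)\le I(V_s;\psi)\le s/2$. With $\xi_0=\mathbb E[\xi|\mathcal G]$, this gives

$$\mathbb E|\xi_0-qy_t|^2\le s,\qquad\mathbb E\|Q-qI\|^2\le Cs.\tag{8}$$

By the choice of $s$ and Cauchy–Schwarz,

$$\mathbb E\big[\|\Sigma\|\,\|Q-qI\|\big]\le C\theta^4.\tag{9}$$

The joint covariance of $(\psi,\xi)$ is positive semidefinite, so $D=\Sigma^{1/2}TQ^{1/2}$ for some $T$ with $\|T\|_{\rm op}\le1$. Writing $Q=qI+(Q-qI)$ gives
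$$\operatorname{Tr}(D^TfD)=\operatorname{Tr}(T^T\Sigma fT\,Q)\le\operatorname{Tr}(\Sigma f)+\|\Sigma\|\,\|Q-qI\| .$$
By (7) and (9),

$$\mathbb E\operatorname{Tr}(D^TfD)\le C\theta^4.\tag{10}$$

We next remove the large singular values of $D$. Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue above $\theta^2/\gamma$. Let $\Pi'$ project onto those of $Q$ with eigenvalue above $2$.

Since $f\succeq\theta^2\Pi/2$, (10) gives $\mathbb E\|\Pi D\|^2\le C\theta^2$. Since $q\le1$,
$$\|D\Pi'\|^2=\operatorname{Tr}(T^T\Sigma T\,Q\Pi')\le\|\Sigma\|\,\|Q\Pi'\|\le2\|\Sigma\|\,\|Q-qI\| .$$
Thus $D'=(I-\Pi)D(I-\Pi')$ satisfies $\mathbb E\|D-D'\|^2\le C\theta^2$ and $\|D'\|_{\rm op}^2\le2\theta^2/\gamma$.

Put $\Theta'=\kappa^{-1}\mathbb E[(1+t)D'|\omega]$. By Jensen's inequality,

$$\mathbb E\|\Theta-\Theta'\|^2\le C\theta^2,\qquad\|\Theta'\|_{\rm op}^2\le C\theta^2/\gamma.\tag{11}$$

We construct $\Theta'$ once, using the largest $\gamma$ in the interval of loads. Then (11) holds throughout that interval. Define
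$$A_\ell=\mathbb E[\Theta'\mid\ell].$$
These matrices satisfy the norm bounds in Proposition B.1.

### B.3. The Posterior Mean Responds Linearly

Let $\xi_1=\mathbb E[\xi|\mathcal G,Y]$. Apply (2) first to the observation of $\psi$ and then to the observation of $\xi$. The same cross-covariance appears both times, so

$$\begin{aligned}\mathbb E|\xi_1-\xi_0|^2&=\int_s^{s+\gamma}\!\!\int_{t_0}^{t_1}\mathbb E\|\operatorname{Cov}(\psi,\xi|y_u,V_{s'})\|^2\,du\,ds'\\&=\int_s^{s+\gamma}\big[r(t_0,s')-r(t_1,s')\big]\,ds'\\&\le\gamma\big(\mathbb E\|D\|^2+\theta^8\big).\end{aligned}$$

The last step uses the flatness of $r(t_1,\cdot)$ and the monotonicity of $r(t_0,\cdot)$.

Let $\bar\psi=\mathbb E[\psi|\mathcal G]$. Given $\mathcal G$, the best affine estimator of $\xi$ from $Y$ is
$$\xi_{\rm lin}=\xi_0+\sqrt\gamma\,D^T(I-f)(Y-\sqrt\gamma\,\bar\psi).$$
It satisfies $\mathbb E|\xi_{\rm lin}-\xi_0|^2=\gamma\,\mathbb E\operatorname{Tr}(D^T(I-f)D)$.

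The vectors $\xi_0,\xi_{\rm lin},\xi_1$ are orthogonal projections of $\xi$ onto nested subspaces of $L^2$. Therefore
$$\mathbb E|\xi_1-\xi_{\rm lin}|^2\le\gamma\big(\theta^8+\mathbb E\operatorname{Tr}(D^TfD)\big).$$

We also have
$$\xi_{\rm lin}-\xi_0-\sqrt\gamma\,D^Tg=-\sqrt\gamma\,D^Tfg+\gamma D^T(I-f)(\psi-\bar\psi).$$
The two terms on the right are uncorrelated. Their total second moment is
$$\gamma\,\mathbb E\operatorname{Tr}\big(D^T[f^2+f(I-f)]D\big)=\gamma\,\mathbb E\operatorname{Tr}(D^TfD).$$

Combining these bounds with (8), (10) and $s\le\theta^8\gamma$ gives

$$\mathbb E\big|\xi_1-qy_t-\sqrt\gamma\,D^Tg\big|^2\le C\theta^4\gamma.\tag{12}$$

### B.4. Stability Removes the Cue

Let $U$ be admissible. Apply (3) on $[t_0,t_1]$ with $F=(V_s,Y)$:
$$\mathbb E\big|\mathbb E[\xi|\mathcal G,U]-\xi_1\big|^2\le2I(U;\xi|y_{t_0},V_s,Y)\le2I(U;\omega|y_{t_0},Y)\le4\theta\gamma .$$
The middle inequality holds because $U$ is independent of $(\xi,V_s)$ given $(\omega,y_{t_0},Y)$. So (12) remains true with $\mathbb E[\xi|\mathcal G,U]$ in place of $\xi_1$ and with right side $C\theta\gamma$.

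Now take conditional expectations given $(U,t)$. We have $\mathbb E[qy_t|U,t]=(1-q)\mathbb E[\xi|U]$ and $\mathbb E[\xi|U]=\kappa\,\mathbb E[x|U]$. Hence
$$\mathbb E\big|q\kappa\,\mathbb E[x|U]-\sqrt\gamma\,\mathbb E[D^Tg|U,t]\big|^2\le C\theta\gamma .$$

Multiply the vector inside by $(1+t)/\kappa$ and average over $t$. Since $(t,D)$ is independent of $(g,U)$ given $\omega$, we obtain

$$\mathbb E\big|\mathbb E[x|U]-\sqrt\gamma\,\mathbb E[\Theta^Tg|U]\big|^2\le C\theta\gamma.\tag{13}$$

### B.5. The Response Depends Only on the Label

Put $\Delta(\omega)=\Theta'-A$. Substitute $g=Y-\sqrt\gamma\,\psi$ and use that $U$ determines $Y$ and $A$:
$$\mathbb E[\Theta^Tg|U]-A^Tg=\mathbb E[(\Theta-\Theta')^Tg|U]+\sqrt\gamma\,A^T\psi-\sqrt\gamma\,\mathbb E[\Theta'^T\psi|U]+\mathbb E[\Delta|U]^TY .$$
Each of the first three terms has second moment at most $C\theta^2$. This follows from (11), the bound $|\psi|\le1$, and the independence of $g$ and $\omega$.

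The last term needs more care, since $\mathbb E[\Delta|U]$ depends on $Y$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $U$. Let $\Xi$ be the symmetric part of $\Delta(\omega)\Delta(\omega')^T$. Then
$$\mathbb E\big|\mathbb E[\Delta|U]^TY\big|^2=\mathbb E\,Y^T\Xi Y .$$

From (6), (11) and $\mathbb E\|\Delta\|^2\le C$, we get
$$\mathbb E\operatorname{Tr}\Xi=\mathbb E\|\mathbb E[\Delta|U]\|^2\le C\theta,\qquad\|\Xi\|_{\rm op}\le\frac{C\theta^2}\gamma,\qquad\mathbb E\|\Xi\|^2\le\frac{C\theta^2}\gamma .$$

Conditional independence gives $I(U;\omega,\omega')\le2I(U;\omega)$. Convexity of relative entropy gives $\mathrm{KL}(P_Y\|\mathcal N(0,I))\le\gamma/2$. So by (4),
$$\mathbb E\,\mathrm{KL}\big(P_{Y|\omega,\omega'}\,\|\,\mathcal N(0,I)\big)=I(Y;\omega,\omega')+\mathrm{KL}\big(P_Y\|\mathcal N(0,I)\big)\le C\gamma .$$

For a standard Gaussian vector $G$ and a fixed symmetric $\Xi$ with $\lambda\|\Xi\|_{\rm op}\le1/4$,
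$$\log\mathbb E\,e^{\lambda G^T\Xi G}\le\lambda\operatorname{Tr}\Xi+2\lambda^2\|\Xi\|^2 .$$
We may take $\lambda=\gamma/\theta$. The variational inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^F$, applied conditionally on $(\omega,\omega')$, gives
$$\mathbb E\,Y^T\Xi Y\le\mathbb E\operatorname{Tr}\Xi+2\lambda\,\mathbb E\|\Xi\|^2+C\gamma/\lambda\le C\theta .$$

Thus $\mathbb E|\mathbb E[\Theta^Tg|U]-A^Tg|^2\le C\theta$. Together with (13), this proves (5) and completes the proof of Proposition B.1. $\square$

## C. Theoretical Results on Recall of Many Patterns

### C.1. Attractors Are Nearly Determined by the Cue

**Lemma C.1.** *Suppose $\gamma\ge\theta^{-9}$ and recall is $\delta$-reliable with $\delta\le\theta/C$. There is a function $\bar z^\mu\in\{z^\mu,0\}$ of $(x^\mu,W)$ such that*
$$\Pr[\bar z^\mu\ne z^\mu]\le2e^{-\gamma},\qquad H(\bar z^\mu\mid c^\mu,W)\le\theta\gamma .$$
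*Moreover, $\mathbb E\langle z^\mu,x^\mu\rangle^2\le CN\gamma$.*

*Proof.* Let $\rho=1-2p$ and $\beta=(1-\rho^2)/(1+\rho^2)$. For fixed weights, let $\nu(z)$ be the fraction of all cues that $\Phi$ sends to $z\in\{\pm1\}^N$. Apply hypercontractivity to the indicator of this set of cues. By Markov's inequality, the fraction of patterns with attractor $z$ is at most $4\nu(z)^{1+\beta}$.

Let $\Pr_0$ be the law in which the trace $\psi^\mu$ is left out of $W$. Under this law, $x^\mu$ is independent of $W$. The Gaussian likelihood ratio $d\Pr/d\Pr_0$ has second moment at most $e^\gamma$. So every event $E$ satisfies
$$\Pr[E]\le e^{\gamma/2}\,{\Pr}_0[E]^{1/2}.$$

Set $\bar z^\mu=z^\mu$ if $z^\mu\ne0$ and $\nu(z^\mu)\ge e^{-3\gamma/\beta}$, and set $\bar z^\mu=0$ otherwise. Since $\sum_z\nu(z)=1$, we have $\Pr_0[\bar z^\mu\ne z^\mu]\le4e^{-3\gamma}$. This proves the first claim.

Given $W$, the variable $\bar z^\mu$ takes at most $e^{3\gamma/\beta}+1$ values. By Fano's inequality,
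$$H(\bar z^\mu|c^\mu,W)\le\ln2+(\delta+2e^{-\gamma})(3\gamma/\beta+1)\le\theta\gamma .$$

Finally, Hoeffding's inequality gives
$${\Pr}_0\big[|\langle z^\mu,x^\mu\rangle|>u\sqrt N\big]\le\sum_z\min\{4\nu(z)^{1+\beta},\,2e^{-u^2/2}\}\le4e^{-\beta u^2/4}.$$
Here we bounded the minimum by the geometric mean with weights $1/(1+\beta)$ and $\beta/(1+\beta)$. Under $\Pr$, the tail is therefore at most $\min\{1,2e^{\gamma/2-\beta u^2/8}\}$. Integrating it proves the last claim. $\square$

### C.2. Proof of Theorem 4.1

Apply Proposition B.1 with $\theta=\varepsilon^2/C'$, where $C'$ is large in terms of $p$ and $\sigma$. Take $\delta$ as in Lemma C.1.

**Part (ii).** The variable $U=(Y,\ell)$ is admissible, since $H(\ell)\le\theta\gamma$. It determines $w=A'^TY$, and $\mathbb E|w|^2\le2$. Since $g$ is independent of $\omega$,
$$\mathbb E\langle w,x\rangle=\sqrt\gamma\,\mathbb E\langle\psi,A'x\rangle,\qquad\mathbb E\langle w,\sqrt\gamma\,A^Tg\rangle=\sqrt\gamma\,\mathbb E\langle A,A'\rangle .$$
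By (5), these differ by at most $C\sqrt{\theta\gamma}$. This proves (ii) with error $C\sqrt\theta$.

**Part (i).** Only the bound on $a=\mathbb E\|A\|^2$ remains. Apply (ii) to a small constant multiple of $A$, and then use Lemma A.2 and Jensen's inequality:
$$a-C\sqrt\theta\le\mathbb E\langle\psi,Ax\rangle\le\mathbb E|Ax|\le\mathbb E|A\tilde x|+2\sqrt{H(\ell)}\,\sup_\ell\|A_\ell\|_{\rm op}\le\sqrt a+C\theta .$$
Hence $a\le1+C\sqrt\theta$.

**Part (iii).** For each $\mu$, put $Y^\mu=\sqrt\gamma\,\psi^\mu+g$ and
$$U^\mu=\big(Y^\mu,\ \ell^\mu,\ \bar z^\mu,\ (\omega^\nu)_{\nu\ne\mu}\big).$$
The other samples are independent of $\omega^\mu$, $Y^\mu$ and the Gaussian cue $y_{t_0}$ of pattern $\mu$. Together with $Y^\mu$, they determine $W$. By the chain rule and Lemma C.1,
$$I(U^\mu;\omega^\mu\mid y_{t_0},Y^\mu)\le H(\ell)+H(\bar z^\mu|c^\mu,W)\le2\theta\gamma .$$
So $U^\mu$ is admissible for pattern $\mu$.

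Each $U^\mu$ determines all the labels and the whole stacked vector $\bar{\mathbf z}$. It therefore determines $\mathbf w=(I-P)\bar{\mathbf z}$, which satisfies $|\mathbf w|^2\le MN$.

The readout can be written as
$$\hat{\mathbf x}=P\mathbf x+(I-P)\mathbf A^Tg,$$
so $\mathbf x-\hat{\mathbf x}=(I-P)(\mathbf x-\mathbf A^Tg)$. Using (5), Cauchy–Schwarz and $M\gamma=S/\sigma^2$, we get

$$\big|\mathbb E\langle\bar{\mathbf z},\mathbf x-\hat{\mathbf x}\rangle\big|=\Big|\sum_\mu\mathbb E\big\langle w^\mu,\ \mathbb E[x^\mu|U^\mu]-\sqrt\gamma\,A_{\ell^\mu}^Tg\big\rangle\Big|\le C\sqrt{\theta MNS}.\tag{14}$$

It remains to replace $\bar{\mathbf z}$ by $\mathbf z$. Apply Lemma A.2 independently to each pattern, and put
$$\mathbf x^\circ=P\tilde{\mathbf x}+(I-P)\mathbf A^Tg .$$
Given the labels, this vector is centered with covariance $P^2+P(I-P)=P$. Also,

$$\mathbb E\big|\hat{\mathbf x}-\mathbb E[\mathbf x^\circ|\omega^1,\dots,\omega^M,g]\big|^2\le4MH(\ell)\le C\theta S.\tag{15}$$

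In particular, $\mathbb E|\hat{\mathbf x}|^2\le CS$. By Lemma C.1 and Cauchy–Schwarz, both $|\mathbb E\langle\mathbf z-\bar{\mathbf z},\mathbf x\rangle|$ and $|\mathbb E\langle\mathbf z-\bar{\mathbf z},\hat{\mathbf x}\rangle|$ are at most $Ce^{-\gamma/2}\sqrt{MNS}$. So the bound (14) also holds for $\mathbf z$. Dividing by $MN$ proves (iii) with error $C\sqrt{\theta/\alpha}$.

**Part (iv).** Since $0\preceq P\preceq\mathbf A^T\mathbf A$, every diagonal entry of $P$ is at most $C\theta^2$. Thus $|P_{ij}|\le C\theta\sqrt{P_{ii}}$. Also $\sum_jP_{ij}^2\le P_{ii}$.

Given the labels, $x_i^\circ$ is the sum of $\sum_jP_{ij}\tilde x_j$ and an independent Gaussian, with total variance $P_{ii}$. Split the Gaussian into arbitrarily many equal independent parts, whose third moments then sum to an arbitrarily small amount. The mean central limit theorem gives
$$\mathbb E\big[|x_i^\circ|\ \big|\ \text{labels}\big]\le\big(\sqrt{2/\pi}+C\theta\big)\sqrt{P_{ii}} .$$

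Sum over $i$, and use Cauchy–Schwarz, Jensen's inequality and (15):
$$|\mathbb E\langle\mathbf z,\hat{\mathbf x}\rangle|\le\mathbb E\sum_i|\hat x_i|\le\sqrt{(2/\pi)MNd}+C\sqrt{\theta MNS}.$$
With (iii), this gives $\sqrt\alpha\,|m|\le\sqrt{2d/(\pi S)}+C\sqrt\theta$. Squaring and using $d\le S$ proves (iv). $\square$

### C.3. Proof of Corollary 4.2 and Theorem 3.1

Apply Theorem 4.1 with $\varepsilon/4$, and also discard the boundedly many octaves that meet $\varepsilon<\alpha<2/\varepsilon$. If $\alpha\le\varepsilon$, then $\mathcal I\le\varepsilon$ and there is nothing to prove.

Suppose $\alpha\ge2/\varepsilon$. The power series of the binary entropy gives
$$1-H_2\Big(\frac{1-m}2\Big)\le\frac{m^2}{2\ln2}+m^4 .$$
By (iv), $\alpha m^2\le1$, so $\alpha m^4\le\varepsilon/2$. Applying (iv) again,
$$\mathcal I\le\frac{1}{\pi\ln2}\cdot\frac dS+\frac{3\varepsilon}4 .$$

We bound $d$ in three ways.

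1. The matrix $\mathbf A$ has at most $S$ nonzero singular values, and $\mathbb E\|\mathbf A\|^2\le(1+\varepsilon/4)S/\sigma^2$. Concavity of $u/(1+u)$ gives $d/S\le1/(1+\sigma^2)+\varepsilon/4$.

2. Let $\Pi$ project onto the orthogonal complement of the range of $\mathbb EA$. Then $\mathbb E\|\Pi\mathbf A\|^2\le S\Gamma/\sigma^2$, and $\mathbf A^T\mathbf A-\mathbf A^T\Pi\mathbf A$ has rank at most $N$. Eigenvalue interlacing and concavity give $d\le N+S\Gamma/(\sigma^2+\Gamma)$.

3. Each distinct label adds at most $N$ to the rank of $\mathbf A$, so $d\le JN$. $\square$

### C.4. Proof of Corollary 5.1

Apply Corollary 4.2 with a small parameter $\varepsilon'$. We may assume $\alpha>\varepsilon$, so that $H(\ell)\le\varepsilon'\gamma\le\varepsilon'N/(\sigma^2\varepsilon)$.

The family $A'=(A-\mathbb EA)/2$ is allowed in (ii). It has $\|A'\|_{\rm op}^2\le\varepsilon'/\gamma$ and $\mathbb E\langle A,A'\rangle=\Gamma/2$. With $\tilde x$ from Lemma A.2,
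$$\mathbb E\langle\psi(x),A'x\rangle=\mathbb E\langle\psi(x),A'(x-\tilde x)\rangle+\mathbb E\langle\psi(x)-\psi(\tilde x),A'\tilde x\rangle+\mathbb E\langle\psi(\tilde x),A'\tilde x\rangle .$$

Conditioning on $\omega$ bounds the first term by $2\varepsilon'$. Smoothness and $\mathbb E|A'\tilde x|^2\le1$ bound the second by $\sqrt\Lambda\,(H(\ell)/N)^{1/4}$. The third vanishes, because $\tilde x$ is independent of $\ell$ and $\mathbb EA'=0$. Hence
$$\Gamma\le6\varepsilon'+2\sqrt\Lambda\,\Big(\frac{\varepsilon'}{\sigma^2\varepsilon}\Big)^{1/4}.$$

Corollary 4.2 gives $\mathcal I\le\Gamma/\sigma^2+N/S+\varepsilon'$. Taking $\varepsilon'$ small in terms of $\varepsilon$, $\Lambda$ and $\sigma$ finishes the proof. $\square$

## D. Theoretical Results on the Constructions

In this appendix $W$ denotes the weights before division by $\sigma\sqrt M$.

### D.1. Proof of Theorem 3.2

Write $n=N_H$ and $\rho=1-2p$. Then $W=\sum_\mu x^\mu(h^\mu)^T+\sigma\sqrt M\,G$ for a standard Gaussian matrix $G$, and $\alpha=M/n$. Let $c$ be the cue of pattern 1, and put $L=\ln(|\mathcal H|S^2)=O(\log S)$.

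**Recovery of the scaffold state.** For fixed $h\in\mathcal H$, the variables $\langle h^\mu,h\rangle^2$ are independent, lie in $[0,n^2]$ and have mean $n$. By Chernoff's bound and a union bound, with probability at least $1-S^{-2}$,
$$\sum_{\mu\ge2}\langle h^\mu,h\rangle^2\le2Mn+n^2L\qquad\text{for all }h\in\mathcal H .$$
Also, $\langle c,x^1\rangle\ge\rho N/2$ except with probability $e^{-\rho^2N/8}$.

Condition on $c$, $x^1$ and all the scaffold states, and assume both events. For $h\ne h^1$, the score difference $c^TW(h^1-h)$ has mean at least $\rho Nn/4$. It is sub-Gaussian with variance proxy $CN(Mn+n^2L)$. It is therefore nonpositive with probability at most
$$\exp\Big(-\frac1{C(M/S+L/N)}\Big)=S^{-\omega(1)}.$$

A union bound gives $\hat h=h^1$ with probability $1-O(S^{-2})$. By Markov's inequality, $z^1=\operatorname{sgn}(Wh^1)$ with probability $1-O(S^{-2})$. Recall is thus $O(S^{-2})$-reliable.

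**Overlap.** We have $x_i^1(Wh^1)_i=n+\sqrt{Mn}\,\zeta$. Given $h^1$, the variable $\zeta$ is an $\mathcal N(0,\sigma^2)$ variable plus $M-1$ independent symmetric terms. Each of these terms has variance $1/M$ and magnitude at most $\alpha^{-1/2}\to0$.

By the central limit theorem and Gaussian smoothing, the density of $\zeta$ converges uniformly to that of $\mathcal N(0,1+\sigma^2)$. Hence
$$m=\Pr\big[|\zeta|<\alpha^{-1/2}\big]+O(S^{-2})=(1+o(1))\sqrt{\frac2{\pi(1+\sigma^2)\alpha}} .$$
It follows that $\mathcal I=(1+o(1))\,\alpha m^2/(2\ln2)\to\mathcal I^*$. $\square$

### D.2. Proof of Proposition 3.3

Draw an independent uniform codeword $\phi(x)\in\{\pm1\}^S$ for every $x$, and set $\psi=\phi(x)/\sqrt S$. By the assumption on $\alpha_0$, we can choose $p'\in(p,1/2)$ and $\eta\in(0,1)$ with
$$\frac{(1-\eta)^2}{2\alpha_0(1+\sigma^2)}>H_2(p')\ln2 .$$
Recall returns the vector $x'$ that maximizes $\langle\phi(x'),W\rangle$ within Hamming distance $p'N$ of the cue.

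With probability $1-o(1)$, the stored patterns are distinct and this ball contains $x^1$ and no other stored pattern. Condition on such patterns and such a cue.

The score of $x^1$ has mean $S$ and variance at most $SM(1+\sigma^2)=o(S^2)$. So it exceeds $(1-\eta)S$ with probability $1-o(1)$.

Every other score in the ball is centered and sub-Gaussian with variance proxy $SM(1+\sigma^2)$. The probability that any of them exceeds $(1-\eta)S$ is at most
$$2^{NH_2(p')}\exp\Big(-\frac{(1-\eta)^2N}{2\alpha_0(1+\sigma^2)}\Big)\to0 .$$

Some fixed choice of codewords therefore returns $x^1$ with probability $1-o(1)$. For this rule, recall is $o(1)$-reliable, $m\to1$ and $\mathcal I\to\alpha_0$. $\square$
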